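# Pareto-Optimal Lotteries over Matchings Are as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Rossum and Dollevoet show that Pareto-optimal bipartite matchings are fractionally Pareto-optimal, which makes house allocation a special case of Pareto-optimal linear programming. We prove a converse for lotteries with individual rationality constraints. The Pareto-optimal set of any nonempty rational polytope with rational linear payoffs is affinely isomorphic to the set of Pareto-optimal, individually rational lotteries in a house allocation problem. The status quo in this problem is a coin flip between two adjacent Pareto-optimal matchings. It follows that Pareto-optimality of such coin flips can be tested in strongly polynomial time if and only if linear programming is strongly polynomial. This holds when each agent has at most three distinct positive payoffs, whereas a strongly polynomial test exists for two. Finally, with unrestricted payoffs, a coin flip that affects only two agents is at least as hard to test as the value of a discounted Markov decision process.

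## 1 Introduction

An allocation is Pareto-optimal when every change that benefits one agent harms another. When objects are indivisible, as in house allocation and school choice, fairness usually calls for a lottery over matchings. Agents then compare outcomes by expected payoff, and one asks that the lottery itself be Pareto-optimal (Hylland and Zeckhauser, 1979). If it replaces an existing lottery, it should also be individually rational: no agent should lose from the change.

For deterministic matchings, efficiency is a combinatorial matter (Abraham et al., 2004). Van Rossum and Dollevoet (2025) show that a matching that no other matching dominates is not dominated by any lottery either. They use this to embed house allocation in Max-Pareto, the problem of maximising a linear function over the Pareto-optimal points of a polytope.

Combinatorial methods also cover several fractional settings. Bogomolnaia and Moulin (2001) characterise ordinally efficient lotteries by an acyclicity condition, and Athanassoglou and Sethuraman (2011) compute individually rational ones using network flows. For divisible goods without the limit of one object per agent, Pareto-optimality can be tested and attained in strongly polynomial time (Aziz et al., 2020; Sandomirskiy and Segal-Halevi, 2022).

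The known hardness results for lotteries over matchings concern other properties. Deciding whether a lottery decomposes into Pareto-optimal matchings is NP-complete (Aziz et al., 2014). Combining Pareto-optimality with envy-freeness is PPAD-complete (Tröbst and Vazirani, 2024), and computing an exact Hylland–Zeckhauser equilibrium is FIXP-complete (Liu et al., 2026). Pareto-optimality itself is tested by solving a linear program.

In this work, we show that this linear program is as general as any other. Our main contribution is a universality theorem: every rational instance of Max-Pareto is a house allocation problem with individual rationality constraints. The correspondence preserves the Pareto-optimal set, the payoffs, the objective, and the supporting weights. Moreover, the status quo is the midpoint of an edge of the matching polytope, and both endpoints are Pareto-optimal. Efficiency is therefore combinatorial at the vertices of this polytope, but equivalent to general linear programming on its edges. In particular, a strongly polynomial rule for Pareto-optimal, individually rational lotteries would give a strongly polynomial algorithm for linear programming, a long-standing goal (Smale, 1998).

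Similar universality results are known for two-commodity flows (Itai, 1978; Ding et al., 2022), networks with proportional splitting (Koene, 1982), and three-way transportation problems (De Loera and Onn, 2006). From this line of work we borrow two ideas: representing a variable by coupled flows, and expanding coefficients in binary. A matching polytope has no coupling constraints, so we make the agents' preferences enforce them.

The paper is organised as follows. Section 2 defines the problems, and Section 3 treats the tractable case of two payoff values. Section 4 proves the universality theorem, and Section 5 derives its computational consequences. Section 6 considers lotteries in which only two agents face uncertainty.

## 2 Problem Description

Let $G=(V_1\cup V_2,E,w)$ be a bipartite graph with agents $V_1$, objects $V_2$, and positive rational payoffs $w_{ij}$ on the edges. Agent $i$ *admits* object $j$ when $(i,j)\in E$, and an unmatched agent receives payoff zero. We say $G$ has *common values* when $w_{ij}=v_j$ depends only on the object.

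For $z\in\mathbb R^E_+$, let $z(r)$ denote the sum of $z$ over the edges incident to vertex $r$. We call $z$ a *lottery* when $z(r)\le 1$ for all $r$. The lotteries are exactly the convex combinations of matchings. Vertex $r$ is *full* when $z(r)=1$. Agent $i$ receives payoff $u_i(z):=\sum_j w_{ij}z_{ij}$. A lottery is Pareto-optimal (PO) when no lottery gives every agent at least as much and some agent more.

We call matchings $M$ and $M'$ *adjacent* when their symmetric difference is a single cycle, in which case they span an edge of the matching polytope. The *coin flip* between them is the average of their incidence vectors.

Given a status quo $z^0$, lottery $z$ is *individually rational* when $u_i(z)\ge u_i(z^0)$ for all $i$. Denote the set of these lotteries by $\mathcal Z$, and its PO members by $\mathcal Z_P$. Any lottery that dominates a member of $\mathcal Z$ belongs to $\mathcal Z$, so Pareto-optimality can be checked within $\mathcal Z$. We study two problems:

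- **Test-Pareto:** given $G$ and $z^0$, decide whether $z^0$ is PO.
- **Improve-Pareto:** given $G$ and $z^0$, find a lottery in $\mathcal Z_P$.

An instance of Max-Pareto in *standard form* consists of a polytope
$$\mathcal X:=\{x\in\mathbb R^k_+ : Ax=b,\ \mathbf 1^\top x=1\},$$
a payoff matrix $U$ with $n\ge1$ rows, and an objective $c$, all rational. The goal is to maximise $c^\top x$ over the set $\mathcal X_P$ of points whose payoff vector $Ux$ is not dominated. Every rational polytope takes this form after translating it into the nonnegative orthant, adding slack variables, and scaling. We allow $\mathcal X$ to be empty.

Let $S$ be $k+n$ plus the number of nonzero entries of $A$, $b$, and $U$. For integer data, let $L$ be $S$ plus the total number of bits in these entries. An algorithm is *strongly polynomial* when its number of arithmetic operations is polynomial in the number of input numbers, and all intermediate numbers have size polynomial in the input size. Rationals are given as pairs of integers.

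## 3 Structural Properties

We first recall the characterisation of Pareto-optimality by weights and prices.

**Lemma 1.** *Lottery $z$ is PO if and only if there exist $\lambda\in\mathbb R^{V_1}_{++}$, $q\in\mathbb R^{V_1}_+$, and $p\in\mathbb R^{V_2}_+$ such that*

1. *$\lambda_iw_{ij}\le q_i+p_j$ for all $(i,j)\in E$, with equality when $z_{ij}>0$;*
2. *$q$ and $p$ vanish on the vertices that are not full.*

*Proof.* A point of a polytope is PO if and only if it maximises $\sum_i\lambda_iu_i$ for some strictly positive $\lambda$ (van Rossum and Dollevoet, 2025, Lemma 3). The two conditions are dual feasibility and complementary slackness for this linear program. ∎

We say that such a vector $\lambda$ *supports* $z$. The lemma identifies a tractable case.

**Proposition 2.** *If the edges of each agent carry at most two distinct payoffs, Test-Pareto can be solved in strongly polynomial time.*

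*Proof.* Choose $0<\alpha_i<\beta_i$ such that all payoffs of agent $i$ lie in $\{\alpha_i,\beta_i\}$. Substitute $\xi_i:=\lambda_i\alpha_i-q_i$ and $\eta_i:=\lambda_i\beta_i-q_i$. The inverse substitution is
$$\lambda_i=\frac{\eta_i-\xi_i}{\beta_i-\alpha_i},\qquad q_i=\frac{\alpha_i\eta_i-\beta_i\xi_i}{\beta_i-\alpha_i}.$$
By homogeneity, we may replace $\lambda_i>0$ with $\lambda_i\ge1$. Each edge condition of Lemma 1 now compares $p_j$ with either $\xi_i$ or $\eta_i$. Each other condition involves only $p_j$, or only $\xi_i$ and $\eta_i$. The system thus has at most two variables per inequality, and the algorithm of Megiddo (1983) decides its feasibility in strongly polynomial time. ∎

## 4 Individually Rational Lotteries

In this section, we show that three payoff values per agent suffice to represent any instance of Max-Pareto. Section 4.1 associates a graph with a homogeneous linear system. Section 4.2 determines the individually rational lotteries of this graph, and Section 4.3 proves the universality theorem.

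### 4.1 Preliminaries

**Definition 3.** A *trade system* is a rational matrix $B$ with entries in $[-1,1]$ and no zero column, together with a distinguished column $t$ and a set $O\not\ni t$ of *output columns*. Each output column has exactly one nonzero entry. Moreover, every $y$ in the cone $\mathcal C:=\{y\ge0:By=0\}$ satisfies
$$y_j\le y_t\ \text{ for all columns } j,\qquad \sum_j|B_{ij}|\,y_j\le4y_t\ \text{ for all rows } i.\tag{1}$$

An *entry* is a pair $e=(i,j)$ with $B_{ij}\ne0$. Write $\kappa_e:=|B_{ij}|$, and let $\sigma_e\in\{+,-\}$ be the sign of $B_{ij}$. Denote the entries of row $i$ with sign $\sigma$ by $E_{i,\sigma}$. Arrange all entries in one cycle, and let $e^+$ be the successor of $e$. Separately, let $\pi$ permute the entries of each non-output column in one cycle.

We construct a graph $G(B)$ with common values. Its objects are:

- for each entry $e$, objects $\ell_e$, $m_e$, and $h_e$, with values $1$, $\frac{1+3\kappa_e}{1+\kappa_e}$, and $3$;
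- for each row $i$ and sign $\sigma$, an object $H_{i,\sigma}$ with value $3$;
- for each output column $j$, an object $f_j$ with value $1$.

The value of $m_e$ lies strictly between $1$ and $3$, and equals $2$ when $\kappa_e=1$. Set $\ell'_e:=f_j$ if $e$ lies in output column $j$, and $\ell'_e:=\ell_{\pi(e)}$ otherwise.

Table 1 lists the agents and the objects they admit. There are three agents per entry, two per row, and one *beneficiary* per output column. All agents other than the beneficiaries are called *intermediaries*.

**Table 1.** The agents of $G(B)$. The last column describes the lotteries of Lemma 5.

| Agent | Admitted objects | Respective shares |
|---|---|---|
| anchor $a_e$ | $\ell_e,\ h_{e^+}$ | $\frac12,\ \frac12$ |
| buyer $g_e$ | $\ell_e,\ m_e,\ h_e$ | $\frac12-y_e,\ (1+\kappa_e)y_e,\ \frac12-\kappa_ey_e$ |
| seller $s_e$, $e=(i,j)$ | $\ell'_e,\ m_e,\ H_{i,-\sigma_e}$ | $y_e,\ 1-(1+\kappa_e)y_e,\ \kappa_ey_e$ |
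| carrier $c_{i,\sigma}$ | $h_e$ for $e\in E_{i,\sigma}$; $H_{i,\sigma}$ | $\kappa_ey_e$; $1-\sum_{e\in E_{i,\sigma}}\kappa_ey_e$ |
| beneficiary $j\in O$ | $\ell_e$, for the entry $e$ of column $j$ | $d_j$ |

Matchings $M$ and $M'$ both assign $m_e$ to $s_e$ and $H_{i,\sigma}$ to $c_{i,\sigma}$. Matching $M$ assigns $\ell_e$ to $g_e$ and $h_{e^+}$ to $a_e$. Matching $M'$ assigns $h_e$ to $g_e$ and $\ell_e$ to $a_e$. The beneficiaries and the objects $f_j$ are unmatched in both.

The symmetric difference is the single cycle $\dots,g_e,\ell_e,a_e,h_{e^+},g_{e^+},\dots$, so $M$ and $M'$ are adjacent. Let $z^0$ be the coin flip between them. It corresponds to $y=0$ and $d=0$ in Table 1.

### 4.2 Individually Rational Trades

The intermediaries have nothing to gain as a group. This turns their individual rationality constraints into equations.

**Lemma 4.** *Let $z^*\in\{M,M',z^0\}$. If lottery $z$ gives each intermediary at least its payoff in $z^*$, then it gives each exactly that payoff. Moreover, all intermediaries and all objects of value greater than $1$ are full in $z$. Both $M$ and $M'$ are PO.*

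*Proof.* Let $I$ be the set of intermediaries. Beneficiaries admit only objects of value $1$, so every lottery satisfies
$$\sum_{i\in I}u_i(z)=\sum_{i\in I}z(i)+\sum_{o\in V_2}(v_o-1)z(o).$$
All intermediaries and all objects of value greater than $1$ are full in $z^*$. Hence
$$\sum_{i\in I}\big(u_i(z^*)-u_i(z)\big)=\sum_{i\in I}\big(1-z(i)\big)+\sum_{o\in V_2}(v_o-1)\big(1-z(o)\big).\tag{2}$$
Under the hypothesis, each term on the left is nonpositive and each term on the right is nonnegative. All terms therefore vanish, which proves the first two claims.

Now consider a matching that gives every agent at least as much as $M$. Each anchor, buyer, and seller admits objects of distinct values, so it keeps its object. All objects $\ell_e$ are then taken, and the beneficiaries receive nothing. No agent gains, so no matching dominates $M$. By Theorem 13 of van Rossum and Dollevoet (2025), a matching that no matching dominates is not dominated by a lottery either. The same argument applies to $M'$. ∎

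We can now describe $\mathcal Z$ completely.

**Lemma 5.** *Setting $y_e:=y_j$ for each entry $e$ of column $j$, Table 1 defines an affine bijection from*
$$\mathcal D:=\{(y,d): y\in\mathcal C,\ y_t\le\tfrac12,\ 0\le d_j\le y_j\text{ for all }j\in O\}$$
*onto $\mathcal Z$. Beneficiary $j$ receives payoff $d_j$, and every intermediary receives its payoff in $z^0$.*

*Proof.* Let $z\in\mathcal Z$. By Lemma 4, the shares of each intermediary satisfy two equations: they sum to one, and they yield the payoff in $z^0$. We determine the shares in turn.

An anchor has payoff $2$ from objects of values $1$ and $3$, so both of its shares equal $\frac12$.

Define $y_e\ge0$ by $z_{g_e,m_e}=(1+\kappa_e)y_e$. Compare $1+\kappa_e$ units of $m_e$ with one unit of value $1$ together with $\kappa_e$ units of value $3$. These two bundles have the same size and the same value. The buyer's two equations thus have the unique solution given in Table 1.

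Object $m_e$ is full and is admitted only by $g_e$ and $s_e$. This fixes the seller's share of $m_e$, and its two equations give its other shares.

Object $h_e$ is full. An anchor holds $\frac12$ of it and $g_e$ holds $\frac12-\kappa_ey_e$, so its carrier holds $\kappa_ey_e$. The carrier is full, which gives its share of $H_{i,\sigma}$. Since $H_{i,\sigma}$ is full as well, we obtain
$$\sum_{e\in E_{i,+}}\kappa_ey_e=\sum_{e\in E_{i,-}}\kappa_ey_e\qquad\text{for every row } i.\tag{3}$$

For $e$ in a non-output column, the capacity constraint of $\ell_{\pi(e)}$ reads $\frac12+(\frac12-y_{\pi(e)})+y_e\le1$. Hence $y_e\le y_{\pi(e)}$. As $\pi$ is a cycle, $y_e$ takes a single value $y_j$ on column $j$. Equation (3) now says that $By=0$.

For the entry $e$ of output column $j$, the capacity constraint of $\ell_e$ reads $d_j\le y_j$. Finally, the buyers of column $t$ have nonnegative shares, so $y_t\le\frac12$. We conclude that $(y,d)\in\mathcal D$.

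Conversely, let $(y,d)\in\mathcal D$. By (1), we have $y_e\le\frac12$ for all $e$, and each side of (3) is at most $2y_t\le1$. As $\kappa_e\le1$, all shares in Table 1 are nonnegative. The calculations above show that all capacities are respected and that all intermediaries keep their payoffs. The map is injective, since $y_e$ and $d_j$ occur as shares. ∎

**Example 6.** Take $B=(1\ \ {-1})$, with first column $t$ and second column an output. The graph has nine agents and nine objects, with values in $\{1,2,3\}$. Consider $y=(\frac12,\frac12)$ and $d=\frac12$. Each buyer exchanges an even gamble between values $1$ and $3$ for a sure value $2$, and each seller does the opposite. The second seller uses half of the unassigned object $f_2$, while the second buyer releases half of an object to the beneficiary. The coin flip is therefore dominated, although both of its outcomes are PO.

### 4.3 Universality

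It remains to express an instance of Max-Pareto as a trade system.

**Theorem 7.** *Given an instance of Max-Pareto in standard form, one can construct a graph $G$ with common values and at most three distinct payoffs per agent, together with a coin flip $z^0$ between two adjacent PO matchings, such that the following hold.*

1. *The lottery $z^0$ is PO if and only if $\mathcal X=\emptyset$.*
2. *If $\mathcal X\ne\emptyset$, there is an injective affine map $\Phi:\mathcal X\to\mathcal Z$ with $\Phi(\mathcal X_P)=\mathcal Z_P$. Each $x_j$ is four times a fixed coordinate of $\Phi(x)$.*
3. *For $a=1,\dots,n$, the payoff of agent $a$ in $\Phi(x)$ is a strictly increasing affine function of $(Ux)_a$. All other agents receive their payoff in $z^0$.*

*The construction has $O(S)$ edges and takes $O(S)$ arithmetic operations. For integer data, there is also a construction with $O(L)$ edges and all values in $\{1,2,3\}$.*

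*Proof.* Introduce nonnegative variables $\xi\in\mathbb R^k$, $\tau$, and $t$, with the rows
$$\mathbf 1^\top\xi-\tau=0,\qquad \mathbf 1^\top\xi+\tau-t=0.\tag{4}$$
Let $C_a:=1+\max_j|U_{aj}|$, and consider the linear forms
$$F_i:=A_i\xi-b_i\tau,\qquad P_a:=U_a\xi+C_a\tau.$$
We omit forms that are identically zero. By (4), we have $P_a\ge\tau$. For each form $F$, let $\gamma_F$ be its largest coefficient in absolute value. Introduce output variables $o_1,\dots,o_n$, and add the rows
$$F_i/\gamma_{F_i}=0,\qquad P_a/\gamma_{P_a}-o_a=0.\tag{5}$$
The variables $\xi_j$ and $\tau$ sum to $t$, and all coefficients lie in $[-1,1]$. Hence $o_a\le t$, and (1) holds. We obtain a trade system $B$ with $O(S)$ entries.

For integer data, we can instead use only the coefficients $\pm1$. Given a form $F$, let $R$ be minimal such that all its coefficients are less than $2^R$ in absolute value, and set $\gamma_F:=2^R$. For each sign $\sigma$ and $r=1,\dots,R$, let $T_{\sigma,r}$ be the sum of the variables whose coefficient has sign $\sigma$ and contains $2^{r-1}$ in the binary expansion of its absolute value. With $\alpha_{\sigma,0}:=0$, introduce variables and rows
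$$\alpha_{\sigma,r}-\alpha'_{\sigma,r}=0,\qquad \alpha_{\sigma,r-1}+T_{\sigma,r}-\alpha_{\sigma,r}-\alpha'_{\sigma,r}=0.\tag{6}$$
These rows imply $F/\gamma_F=\alpha_{+,R}-\alpha_{-,R}$, and we use this expression in (5). Since $T_{\sigma,r}\le t$, induction gives $0\le\alpha_{\sigma,r}\le t$, so (1) holds again. This trade system has $O(L)$ entries, all equal to $\pm1$.

In both constructions, $(\xi,\tau)$ determines all other variables linearly. If $\tau=0$, all variables vanish. If $\tau>0$, the pair extends to a member of $\mathcal C$ if and only if $x:=\xi/\tau$ lies in $\mathcal X$. In that case
$$o_a=\tau\phi_a(x),\qquad\text{where }\ \phi_a(x):=\frac{(Ux)_a+C_a}{\gamma_{P_a}}>0.$$

Take $G:=G(B)$ and apply Lemma 5, noting that $t=2\tau$. Apart from $z^0$, the members of $\mathcal Z$ correspond to the triples $(x,\tau,d)$ with
$$x\in\mathcal X,\qquad 0<\tau\le\tfrac14,\qquad 0\le d\le\tau\phi(x).$$
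The beneficiaries receive $d$, and all other payoffs are constant. If $\mathcal X$ is empty, then $\mathcal Z=\{z^0\}$ and $z^0$ is PO. Otherwise, the beneficiaries can receive positive payoffs and $z^0$ is dominated. This proves the first claim.

Let $\Phi(x)$ be the lottery given by $(x,\frac14,\frac14\phi(x))$. It is affine in $x$, and $\xi_j=x_j/4$ is one of its coordinates. Since $\phi(x)$ is strictly positive, $\Phi(x)$ dominates every other triple with the same $x$. Moreover, $\Phi(x')$ dominates $\Phi(x)$ if and only if $Ux'$ dominates $Ux$. Hence $\mathcal Z_P=\Phi(\mathcal X_P)$, and the remaining claims follow. ∎

In particular, assigning welfare $4c_j$ to the edge that carries $\xi_j$ turns Max-Pareto into welfare maximisation over $\mathcal Z_P$. The correspondence also extends to supporting weights.

**Proposition 8.** *Let $x\in\mathcal X$ and $\lambda\in\mathbb R^n_{++}$. The weights $\lambda$ on the beneficiaries extend to a vector supporting $\Phi(x)$ if and only if $x$ maximises $\lambda^\top\phi$ over $\mathcal X$.*

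*Proof.* By the description of $\mathcal Z$ above, $x$ maximises $\lambda^\top\phi$ if and only if $\Phi(x)$ maximises $\sum_a\lambda_au_a$ over $\mathcal Z$. The latter holds whenever an extension exists, since the intermediaries' payoffs are constant on $\mathcal Z$.

Conversely, suppose that $\Phi(x)$ is such a maximiser. Dualising the intermediaries' constraints gives $\mu\ge0$ such that $\Phi(x)$ maximises $\sum_a\lambda_au_a+\sum_{i\in I}\mu_iu_i$ over all lotteries. By (2), it also maximises $\sum_{i\in I}u_i$. The weights $\mu_i+1$ thus give the required extension. ∎

## 5 Complexity

We call an instance of Test-Pareto or Improve-Pareto *restricted* when it has common values, at most three distinct payoffs per agent, and a status quo that is a coin flip between adjacent PO matchings.

**Theorem 9.** *The following statements are equivalent.*

1. *Linear programming has a strongly polynomial algorithm.*
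2. *Improve-Pareto has a strongly polynomial algorithm.*
3. *Test-Pareto has a strongly polynomial algorithm.*

*They remain equivalent when the last two are limited to restricted instances.*

*Proof.* A maximiser of $\sum_iu_i$ over $\mathcal Z$ lies in $\mathcal Z_P$, so the first statement implies the second. The status quo is PO if and only if it has the same payoffs as a given member of $\mathcal Z_P$. Hence the second statement implies the third, on any class of instances.

Now suppose that restricted instances of Test-Pareto can be solved in strongly polynomial time. Consider a system $Ax=b$, $x\ge0$ in $k$ variables, and clear its denominators. Every subdeterminant of $(A\mid b)$ is at most
$$D:=\prod_i\Big(1+|b_i|+\sum_j|A_{ij}|\Big)$$
in absolute value. By Cramer's rule, a feasible system has a solution with all coordinates at most $D$. It is therefore feasible if and only if the standard-form polytope
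$$\{(x',\theta,s)\ge0:\ Ax'-b\theta=0,\ (kD+1)\theta=1,\ \mathbf 1^\top x'+\theta+s=1\}\tag{7}$$
is nonempty. By Theorem 7 with $n=1$ and $U=0$, one call to Test-Pareto decides this. The reduction is strongly polynomial.

To find a solution, consider the variables in turn and fix each to zero if the system remains feasible. The columns that remain form a minimal support, so they are linearly independent. Gaussian elimination, which is strongly polynomial (Edmonds, 1967), then gives the solution. Finally, linear optimisation reduces to solving the combined primal and dual system. ∎

Together with Proposition 2, this locates the threshold at three payoff values per agent. Theorem 9 needs the middle values to be arbitrary rationals: for a fixed set of values, the algorithm of Tardos (1986) is strongly polynomial. Fixed values nevertheless retain the difficulty of linear programming in terms of input length.

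**Corollary 10.** *Feasibility of an integer system $Ax=b$, $x\ge0$ of encoding length $L$ reduces to a restricted instance of Test-Pareto with $O(L)$ edges and values in $\{1,2,3\}$. Test-Pareto is P-complete on such instances.*

*Proof.* Replace $D$ in (7) by a larger power of two with $O(L)$ bits, and apply the second construction of Theorem 7. This construction only reads binary digits and maintains counters, so it runs in logarithmic space. Linear feasibility is P-hard (Dobkin et al., 1979), P is closed under complement, and Test-Pareto is solved by a linear program. ∎

The reduction does not depend on exact individual rationality. Consider the second construction with $n=1$ and $U=0$. If $\mathcal X\neq\emptyset$, the beneficiary can gain $\frac18$ while nobody loses. Conversely, any lottery that achieves half of this gain with small losses nearly solves the linear system.

**Proposition 11.** *In this construction, let $N$ be the number of agents, and let $\Delta\ge1$ bound the entries of $A$ and $b$ in absolute value. Suppose that lottery $z$ gives the beneficiary at least $\frac1{16}$, and that no agent loses more than $\varepsilon$ relative to $z^0$. If $N^3\varepsilon$ is below an absolute constant, then $z$ yields in linear time an $x\ge0$ with $\mathbf 1^\top x=1$ and $\|Ax-b\|_\infty=O(\Delta N^3\varepsilon)$.*

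*Proof.* Both sides of (2) lie in $[0,N\varepsilon]$. Thus every intermediary and every object of value $2$ or $3$ is within $N\varepsilon$ of being full. Likewise, every intermediary's payoff is within $N\varepsilon$ of its payoff in $z^0$.

Set $y_e:=z_{g_e,m_e}/2$, and repeat the first part of the proof of Lemma 5. Except for the carriers' shares of $H_{i,\sigma}$, each intermediary's share follows from a bounded number of equations with constant coefficients. It therefore agrees with Table 1 up to $O(N\varepsilon)$. It follows that (3) holds up to $O(N^2\varepsilon)$, and that $y_e\le y_{\pi(e)}+O(N\varepsilon)$. The values $y_e$ within a column thus differ by $O(N^2\varepsilon)$. Choosing one per column gives $y\ge0$ with $\|By\|_\infty=O(N^3\varepsilon)$.

Errors are halved at each step of (6), and $\gamma_{F_i}\le2\Delta$. Hence
$$|A_i\xi-b_i\tau|=O(\Delta N^3\varepsilon),\qquad |\mathbf 1^\top\xi-\tau|=O(N^3\varepsilon).$$
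The beneficiary receives at most $\tau/2+O(N^3\varepsilon)$, so $\mathbf 1^\top\xi\ge\frac1{10}$ when $N^3\varepsilon$ is small enough. The vector $x:=\xi/\mathbf 1^\top\xi$ has the claimed properties. ∎

## 6 Lotteries over a Single Swap

The coin flip of Theorem 7 affects many agents. We conclude by showing that two such agents already suffice to encode a Markov decision process.

In a discounted Markov decision process, every state $s$ has a nonempty finite set of actions. Each action has a cost $c$ and transition probabilities $Q$, and the discount factor $\gamma\in(0,1)$ is part of the input. The minimum expected discounted cost $v^*$ is the componentwise largest solution of the inequalities
$$v_s\le c+\gamma\sum_{r}Q_rv_r,\tag{8}$$
with one inequality for each action (Puterman, 1994). The *value problem* asks whether $v^*_1\ge\omega$ for a given $\omega$. Ye (2011) gives a strongly polynomial bound for fixed $\gamma$. To our knowledge, none is known when $\gamma$ is part of the input.

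**Theorem 12.** *The value problem reduces in strongly polynomial time to Test-Pareto for a coin flip between two PO matchings that differ only in the objects of two agents.*

*Proof.* After a positive affine transformation of the costs, we may assume that $0\le c\le1-\gamma$. Then $0\le v^*\le1$, and we may assume that $0\le\omega\le1$.

We first rewrite (8) so that every inequality has the form
$$v_s\le c+av_r+bv_{r'},\qquad a,b>0,\quad a+b<1,\quad 0\le c\le1.\tag{9}$$
Consider an inequality whose positive coefficients $P_1,\dots,P_k$ belong to states $r_1,\dots,r_k$. Put $T_j:=\sum_{i\ge j}P_i+(1-\gamma)(k-j+1)/k$, so that $T_1=1$ and $T_{k+1}=0$. Using new variables $\zeta_2,\dots,\zeta_k$, replace the inequality by
$$v_s\le c+P_1v_{r_1}+T_2\zeta_2,\qquad T_j\zeta_j\le P_jv_{r_j}+T_{j+1}\zeta_{j+1}\quad(2\le j\le k).$$
We have $P_j+T_{j+1}<T_j$, and a lone term on the right can be split into two equal halves. Hence these inequalities have form (9). Their solutions project to solutions of (8), and $v^*$ extends to a solution with all values in $[0,1]$.

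Let $\delta$ be the minimum of $(1-a-b)/4$ over all inequalities (9). For each inequality, define $\alpha$ and $\beta$ by
$$\alpha+\beta=1-a-b,\qquad \alpha-\beta=\delta c.$$
Both are at least $\delta$. We construct the instance as follows.

- *Objects:* There are two objects $\ell$ and $h$, an object $o_s$ for each variable, and objects $o_J$, $o_J^+$, and $o_J^-$ for each inequality $J$. Each object other than $\ell$ and $h$ has its own *owner*, who holds it in both matchings.
- *The swap:* Agents $g$ and $g'$ value $\ell$ at $1$ and $h$ at $3$. The coin decides who receives which. Agent $g$ also admits $o_1$, with payoff $2+\delta\omega$.
- *Variables:* The owner of $o_s$ has payoff $1$ for $o_s$, and for each $o_J$ such that $J$ has left-hand side $v_s$.
- *Inequalities:* Let $K:=2/\delta$. Each remaining owner has payoff $K+\theta$ for its own object, $K+1$ for one better object, and $K$ for one worse object, as given in Table 2.

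**Table 2.** The owners associated with inequality (9).

| Own object | Better object | Worse object | $\theta$ |
|---|---|---|---|
| $o_J^+$ | $h$ | $o_r$ | $\alpha/(a+\alpha)$ |
| $o_J^-$ | $o_{r'}$ | $\ell$ | $b/(b+\beta)$ |
| $o_J$ | $o_J^+$ | $o_J^-$ | $a+\alpha$ |

Order the object types as $\ell,\ o_J^-,\ o_s,\ o_J,\ o_J^+,\ h$. In either matching, an agent can change objects without loss only by moving to a later type. Both matchings cover all objects, so no such reassignment exists. As in Lemma 4, both are PO. We show that their coin flip is PO if and only if $v_1^*\ge\omega$.

$\Rightarrow$ Take $\lambda$, $q$, and $p$ from Lemma 1, scaled so that $\lambda_g=1$. Put $\hat p:=p-p(\ell)-1$. The conditions for agent $g$ give $\hat p(\ell)=-1$, $\hat p(h)=1$, and $\hat p(o_1)\ge\delta\omega$. The conditions for the owner of $o_s$ give $\hat p(o_s)\le\hat p(o_J)$. For each owner in Table 2, averaging the conditions of the better and the worse object gives
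$$\hat p(\text{own})\le\theta\,\hat p(\text{better})+(1-\theta)\,\hat p(\text{worse}).\tag{10}$$
Combining these inequalities, we obtain
$$\hat p(o_s)\le\hat p(o_J)\le\big(\alpha+a\,\hat p(o_r)\big)+\big(b\,\hat p(o_{r'})-\beta\big)=\delta c+a\,\hat p(o_r)+b\,\hat p(o_{r'}).$$
Thus $v_s:=\hat p(o_s)/\delta$ solves (9), and $v^*_1\ge v_1\ge\omega$.

$\Leftarrow$ Let $v$ be the extension of $v^*$ with values in $[0,1]$. Set $\hat p(\ell):=-1$, $\hat p(h):=1$, and $\hat p(o_s):=\delta v_s$. Define the remaining values by equality in (10), and put $p:=\hat p+1$, so that $0\le p\le2$. All vertices are full, so only the edge conditions of Lemma 1 need to be checked.

For $g$ and $g'$, take $\lambda=q=1$. The condition for the edge $(g,o_1)$ holds because $v_1\ge\omega$.

For the owner of $o_s$, take $\lambda=2$ and $q=2-p(o_s)$. Its conditions hold because $v$ satisfies (9).

For an owner in Table 2, take $\lambda=p(\text{better})-p(\text{worse})$ and $q=\lambda K-p(\text{worse})$. All three of its edge conditions then hold with equality. Moreover, $\lambda\ge\delta$. This is immediate for the first two rows, and for the third it follows from $\hat p(o_J^+)\ge\alpha\ge\delta$ and $\hat p(o_J^-)\le(b\delta-\beta)/(b+\beta)\le0$. Hence $q\ge\delta K-2=0$.

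By Lemma 1, the coin flip is PO. ∎
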